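\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}[section]

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Lam}{\Lambda}
\newcommand{\lam}{\lambda}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
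\newcommand{\bu}{\mathbf{u}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\one}{\mathbf{1}}

\title{Key--Value Transposition in the Gradient Flow of a\\
Softmax Attention Head with Small Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the population gradient flow of a single softmax attention head on in-context linear regression, with Gaussian data in dimension $d$ and prompts of length $N$. All weight blocks are trained, from a generic initial point whose scale tends to zero. When keys and queries are separate matrices and the top covariance eigenvalue $\lam_1$ is simple, one comparison decides which circuit forms first. If the label variance is below $\lam_1$, the head attends by inputs and averages labels, as is usually assumed. If it is above $\lam_1$, as in the standard data model with $d\ge2$, the head attends by labels and averages inputs. For standard data with $\lam_1=1$, bounded trace, large $N$, and $\sum_{j\ge2}\lam_j^2$ at most a small multiple of $1/N$, this transposition is permanent, whether keys and queries are separate or merged. Consequently, for large $N$ and $2\le d\le N$, there are covariances on which the loss never falls below order $\sqrt{d/N}$, although a full-rank head can achieve $O(d/N)$.
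\end{abstract}

\epigraph{Man muss immer umkehren.}{\textit{Attributed to C.~G.~J.~Jacobi}}

\section{Introduction}
\label{sec:intro}

In in-context learning (ICL), a trained transformer reads examples $(x_n,y_n)$ and predicts the label of a query $x_q$ while its weights stay fixed~\cite{garg}. The usual account of how an attention head does this is that the keys read the inputs and the values read the labels. We call this the \emph{direct circuit}. The same head can also implement a \emph{transposed circuit}, in which the two roles are exchanged:
\begin{equation}\label{eq:circuits}
\hat y_{\rm direct}=v\,\frac{\sum_n e^{x_n^\top Ux_q}\,y_n}{\sum_n e^{x_n^\top Ux_q}},
\qquad
\hat y_{\rm transposed}=\frac{\sum_n e^{y_nZ^\top x_q}\,z^\top x_n}{\sum_n e^{y_nZ^\top x_q}} .
\end{equation}
Convergence proofs commonly remove the second possibility by starting at $z=Z=0$, a condition that the gradient flow preserves.

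Lu, Lu and Nowicki~\cite{LLN} kept all four blocks $U,z,Z,v$. For linear attention in dimension one, they found a duality of the flow that exchanges the two circuits, and showed that both are attractors of minimal loss. In higher dimension the circuits are no longer equivalent, since the transposed one sees the query only through the number $Z^\top x_q$.

\subsection{Our Goals}

Our first goal is to determine \emph{which circuit training selects} when the softmax is kept, the prompt is finite, and no block is set to zero. Our second goal is to decide whether the selection can be \emph{permanent and costly}. This bears on the question behind~\cite{LLN}, namely whether gradient descent suffices to optimize an attention layer.

\subsection{Our Contributions}

All results concern one head, Gaussian data, the population loss, and a generic initial point whose scale tends to zero. Let $\lam_1\ge\dots\ge\lam_d$ be the eigenvalues of the input covariance $\Lam$. By \emph{standard data} we mean noiseless labels with task vector $w\sim N(0,I)$, as in~\cite{LLN,ZFB}.

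\begin{enumerate}
\item In Theorem~\ref{thm:select}, we give a selection rule for separate key and query matrices, valid for every $N\ge2$ and every head dimension. If $\lam_1$ is simple, the first circuit to form is transposed when the label variance exceeds $\lam_1$, and direct when it is smaller. For standard data it is transposed for \emph{every} covariance that is not a multiple of the identity. The same holds for isotropic covariance if the head dimension is less than $d$.

\item In Theorem~\ref{thm:descent}, we follow the flow away from the origin. For standard data with $1=\lam_1>\lam_2$, bounded trace and large $N$, the head learns the first principal component, up to error $N^{-3/4}$, while it is still transposed.

\item In Theorem~\ref{thm:trap}, we prove that it stays transposed forever if, in addition, $\sum_{j\ge2}\lam_j^2\le\delta^2/N$, where $\delta$ does not depend on $d$. This also holds with a merged key--query matrix. For head dimension one, a spectral gap suffices. Corollary~\ref{cor:gap} gives covariances on which training stalls at a loss of order at least $\sqrt{d/N}$, while the optimum of a full-rank head is $O(d/N)$. Under Gaussian initialization, the probability of this failure tends to one as the scale tends to zero.
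\end{enumerate}

The mechanism is simple. Near the origin the attention is almost uniform, so the head outputs the sample mean of whatever its value reads. This mean is noise, and the loss charges for its variance. The two circuits receive the same signal, so the flow puts the variable of \emph{smaller variance} into the value.

\subsection{Previous Works}

For linear attention, the direct circuit performs a step of gradient descent~\cite{oswald} and, suitably preconditioned, minimizes the loss~\cite{ahn,mahankali}. Zhang, Frei and Bartlett~\cite{ZFB} proved convergence to it from a balanced initial point with $z=Z=0$, and left other random initializations open. Zhang, Singh, Latham and Saxe~\cite{ZSLS} studied separate keys and queries, again with these blocks set to zero, and described how principal components are learned one after another. The duality of~\cite{LLN} is the starting point of the present paper.

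For softmax attention, Huang, Cheng and Liang~\cite{huang} treated inputs from an orthogonal dictionary. Chen, Sheen, Wang and Yang~\cite{chen} treated isotropic Gaussian inputs with a structured initialization. Boursier and Boyer~\cite{BB} carried the result of~\cite{ZFB} over to softmax attention with general covariance and long prompts. They regard the block structure of the initial point as a mainly technical condition. Our results show that at finite $N$ and small scale it changes which circuit is learned. There is no conflict with their theorem, which fixes a structured initial point and lets $N\to\infty$. He, Pan, Chen and Yang~\cite{he} observed the direct circuit in experiments with Adam and default initialization, a different regime from ours.

The closest observation that we know of is due to Duranthon, Marion, Boyer, Loureiro and Zdeborov\'a~\cite{duranthon}. For a different task, single-location regression, they found numerically local minima that mix up the key and the value, and reached them from a deliberately mismatched initial point. Here the exchange is proved, and it occurs from almost every initial direction.

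We borrow several ideas. Reducing the escape from the origin to a flow on a sphere follows work on homogeneous networks~\cite{maennel,kumar}. The conservation law for a factored matrix is standard~\cite{du}. Gaussian integration by parts for softmax moments is used in~\cite{chen}, and comparison with the infinite prompt is the theme of~\cite{BB}.

\subsection{Organization of the Paper}

Sec.~\ref{sec:prelim} defines the model and its invariant subspaces. Sec.~\ref{sec:origin} proves the selection rule. Sec.~\ref{sec:transposed} analyzes the flow on the transposed subspace, and Sec.~\ref{sec:trap} proves permanence. Sec.~\ref{sec:conclusions} lists what remains open. The estimates for the softmax are derived in the appendix.

\section{Preliminaries and Notations}
\label{sec:prelim}

Let $x_1,\dots,x_N,x_q\sim N(0,\Lam)$, $w\sim N(0,\nu I_d)$ and $\varepsilon_n\sim N(0,\sigma^2)$ be independent, with $N\ge2$, $\nu>0$ and $\sigma\ge0$. Put $y_n=w^\top x_n+\varepsilon_n$ and $y_q=w^\top x_q$. The label variance is
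\[
s=\nu\tr\Lam+\sigma^2 .
\]
Standard data means $\nu=1$, $\sigma=0$. After an orthogonal change of coordinates, $\Lam=\diag(\lam_1,\dots,\lam_d)$ with $\lam_1\ge\dots\ge\lam_d>0$. Let $m$ be the multiplicity of $\lam_1$, and set $\lam_{d+1}=0$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\be_j$ for the coordinate vectors.

The query attends to the $N$ tokens $E_n=(x_n,y_n)\in\Real^{d+1}$, and not to itself. The prediction and the loss are
\begin{equation}\label{eq:model}
\hat y=\sum_{n=1}^Np_n\,a^\top E_n,\qquad
p_n=\frac{\exp(E_n^\top Bx_q)}{\sum_{i=1}^N\exp(E_i^\top Bx_q)},\qquad
L=\tfrac12\ex(\hat y-y_q)^2 .
\end{equation}
We name the blocks as in~\cite{LLN}:
\[
a=\begin{pmatrix}z\\ v\end{pmatrix},\qquad B=\begin{pmatrix}U\\ Z^\top\end{pmatrix},\qquad
z,Z\in\Real^d,\quad v\in\Real,\quad U\in\Real^{d\times d}.
\]
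In the \emph{merged model} the parameter is $\theta=(a,B)$. In the \emph{factored model} of head dimension $R\ge1$ it is $\theta=(a,K,Q)$, where
\[
B=K^\top Q,\qquad K=(K_x,k)\in\Real^{R\times(d+1)},\qquad Q\in\Real^{R\times d}.
\]
Thus $U=K_x^\top Q$ and $Z=Q^\top k$. We study
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla L(\theta),\qquad\theta(0)=\alpha\theta_0 .
\end{equation}
The derivatives of the softmax are bounded, so $L$ is smooth. The flow exists for all $t\ge0$, because $|\theta(t)-\theta(0)|^2\le tL(\theta(0))$.

A statement holds \emph{for generic small initialization} if, for Lebesgue almost every $\theta_0$, it holds for all sufficiently small $\alpha>0$. If $\theta_0$ has independent standard Gaussian entries, such a statement holds with probability tending to one as $\alpha\to0$.

\subsection{Symmetry and Invariance}

The law of the data is unchanged when we reverse the sign of $(w,\varepsilon)$, or of $x_q$, or of the $j$th coordinate of $w$ and of all inputs. Therefore $L$ is unchanged when we reverse the sign of any one of the following:
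\[
(z,k);\qquad (v,K_x);\qquad (z_j,K_x\be_j,Q\be_j).
\]
These maps are orthogonal, so their common fixed subspaces are invariant under the flow. In particular, so are
\begin{align*}
\cT&=\{v=0,\ K_x=0,\ \text{and } z_j=0,\ Q\be_j=0\text{ for }j>m\},\\
\cD&=\{z=0,\ k=0,\ \text{and } K_x\be_j=Q\be_j=0\text{ for }j>m\}.
\end{align*}
On $\cT$ the head is the transposed circuit of~\eqref{eq:circuits}, and on $\cD$ it is the direct one. In the merged model, the same symmetries show that $\cT=\{v=0,\ U=0,\ z_j=Z_j=0\text{ for }j>m\}$ is invariant.

In the factored model $\dot K=-Q(\nabla_BL)^\top$ and $\dot Q=-K\nabla_BL$. Hence
\begin{equation}\label{eq:conserved}
KK^\top-QQ^\top\quad\text{is constant along the flow.}
\end{equation}

\section{Analysis of the Flow near the Origin}
\label{sec:origin}

In this section the data distribution and $N,R$ are fixed, and constants may depend on them.

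\subsection{Expansion of the Loss Function}

\begin{lem}\label{lem:expand}
Let $\chi=1-1/N$ and $P_0=N^{-1}\diag(\Lam,s)$. Then $L=L(0)-a^\top\ell(B)+\frac12a^\top P(B)a$, where
\[
P(B)=P_0+O(|B|^2),\qquad
\ell(B)=\nu\chi\begin{pmatrix}\Lam^2Z\\ \tr(\Lam^2U)\end{pmatrix}+O(|B|^3).
\]
\end{lem}

\begin{proof}
With $\bar E_B=\sum_np_nE_n$, we have $P=\ex[\bar E_B\bar E_B^\top]$ and $\ell=\ex[y_q\bar E_B]$. Reversing the sign of $x_q$ shows that $P$ is even and $\ell$ is odd in $B$. Given $w$, the tokens are independent and centered, so $P(0)=P_0$. The term of $\bar E_B$ linear in $B$ is $\hat CBx_q$, where $\hat C$ is the empirical covariance of the tokens. Finally,
\[
\ex[\hat C\mid w]=\chi\begin{pmatrix}\Lam&\Lam w\\ w^\top\Lam&w^\top\Lam w+\sigma^2\end{pmatrix},
\qquad\ex[x_qy_q\mid w]=\Lam w,
\]
and averaging over $w$ gives the linear term of $\ell$.
\end{proof}

In the factored model, write $\xi=(K,Q)$ and $r=|\xi|$. For small $r$, define $a^*(\xi)=P^{-1}\ell$, $G(\xi)=\frac12\ell^\top P^{-1}\ell$ and $\epsilon=a-a^*(\xi)$. Then
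\begin{equation}\label{eq:square}
L=L(0)-G(\xi)+\tfrac12\epsilon^\top P\epsilon,\qquad a^*=O(r^2),\qquad G=\Phi+O(r^8),
\end{equation}
where $\Phi$ is the quartic
\begin{equation}\label{eq:Phi}
\Phi=\frac{N\nu^2\chi^2}{2}(\Phi_D+\Phi_T),\qquad
\Phi_D=\frac{\langle K_x,Q\Lam^2\rangle^2}{s},\qquad
\Phi_T=|\Lam^{3/2}Q^\top k|^2 .
\end{equation}

\begin{rem}
The entries $U_{11}$ and $Z_1$ enter $\ell$ with the same coefficient. This is the duality of~\cite{LLN}. The tie is broken by $P_0$, which has no counterpart in linear attention, where the prediction vanishes at $B=0$.
\end{rem}

\subsection{Critical Points on the Sphere}

Let $\Phi_*$ be the maximum of $\Phi$ on the sphere $|\xi|=1$, and let $\cM$ be the set of maximizers. We use the symbols $\cT,\cD$ also for the $\xi$-parts of these subspaces.

\begin{lem}\label{lem:sphere}
Suppose that either $s>\min(m,R)\lam_1$ and $\cS=\cT$, or $s<\lam_1$ and $\cS=\cD$. On the unit sphere, every critical point of $\Phi$ with positive value and negative semidefinite Hessian belongs to $\cM$. Moreover $\cM\subset\cS$, and the ambient Hessian satisfies
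\begin{equation}\label{eq:transverse}
D^2\Phi(\xi)[\eta,\eta]<4\Phi_*|\eta|^2\qquad\text{for }\xi\in\cM,\quad0\ne\eta\perp\cS .
\end{equation}
\end{lem}

\begin{proof}
We drop the constant factor in~\eqref{eq:Phi}. Write $K_x=\varrho\cos\varphi\,\hat K$, $k=\varrho\sin\varphi\,\hat k$ and $Q=\sqrt{1-\varrho^2}\,\hat Q$, where the hatted quantities have unit norm. Then
\[
\Phi=\varrho^2(1-\varrho^2)\big[\cos^2\!\varphi\;\Phi_D(\hat K,\hat Q)+\sin^2\!\varphi\;\Phi_T(\hat k,\hat Q)\big].
\]
Consider a critical point as in the statement. It has $\varrho^2=1/2$. In the three cases below, $\Phi_D$ and $\Phi_T$ are evaluated at the hatted variables.

\medskip\noindent\textbf{Case $K_x=0$.}
Criticality in $\hat Q$ reads $\hat k\hat k^\top\hat Q\Lam^3=\Phi_T\hat Q$. So $\hat Q=\hat kq^\top$ for a unit eigenvector $q$ of $\Lam$. Its eigenvalue is $\lam_1$, since otherwise rotating $q$ toward $\be_1$ increases $\Phi$ to second order. Now take $\hat K=\hat Q$ and vary $\varphi$. This gives $\lam_1^4/s\le\lam_1^3$, that is, $s\ge\lam_1$.

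\medskip\noindent\textbf{Case $k=0$.}
Criticality gives $\hat K\propto\hat Q\Lam^2$ and $\hat Q\propto\hat K\Lam^2$. So $\hat K=\pm\hat Q$, and the rows of $\hat Q$ lie in one eigenspace of $\Lam$. This is the top eigenspace, since otherwise rotating both matrices toward one whose rows are multiples of $\be_1^\top$ increases $\Phi$ to second order. Take for $\hat k$ a top left singular vector of $\hat Q$ and vary $\varphi$. This gives $\lam_1^3\|\hat Q\|_{\rm op}^2\le\lam_1^4/s$. As $\hat Q$ has rank at most $\min(m,R)$, we get $s\le\min(m,R)\lam_1$.

\medskip\noindent\textbf{Case $K_x\ne0$, $k\ne0$.}
Criticality in $\varphi$ gives $\Phi_D=\Phi_T$, and then $\partial_\varphi^2\Phi=0$. In a semidefinite matrix, a zero diagonal entry forces a zero row. Hence $\Phi_D-\Phi_T$ is critical in the hatted variables, and therefore $\Phi_D$ and $\Phi_T$ are critical separately. As above, $\hat Q=\hat kq^\top=\pm\hat K$ with $\Lam q=\lam q$. Rotating $q$ in both matrices shows that $\lam=\lam_1$. Then $\Phi_D=\Phi_T$ means $s=\lam_1$, which is excluded.

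\medskip
Under either hypothesis only one of the first two cases remains. Its points lie in $\cS$ and share one value of $\Phi$, which must be $\Phi_*$.

To prove~\eqref{eq:transverse}, write $\eta=(K_x',k',Q')$. If $\cS=\cT$, then $4\Phi_*=\lam_1^3$ and $k'=0$, and expanding~\eqref{eq:Phi} gives
\[
D^2\Phi(\xi)[\eta,\eta]\le\frac{\lam_1^4}{s}|K_x'|^2+\lam_{m+1}^3|Q'|^2 .
\]
If $\cS=\cD$, then $4\Phi_*=\lam_1^4/s$ and
\[
D^2\Phi(\xi)[\eta,\eta]\le\frac{\lam_1^2\lam_{m+1}^2}{s}\big(|K_x'|^2+|Q'|^2\big)+\lam_1^3|k'|^2 .
\]
In both cases every coefficient is smaller than $4\Phi_*$.
\end{proof}

\subsection{Selection of the Circuit}

\begin{thm}\label{thm:select}
Consider one of the following situations.
\begin{itemize}
\item[(a)] The model is factored and $s>\min(m,R)\lam_1$. Put $\cS=\cT$.
\item[(b)] The model is factored and $s<\lam_1$. Put $\cS=\cD$.
\item[(c)] The model is merged, the data are standard, $d\ge2$, $\lam_1=1$ and $\lam_2^3\le1/N$. Put $\cS=\cT$.
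\end{itemize}
There is $c_0>0$ such that, for almost every $\theta_0$ and all small $\alpha$, there is a time $t_\alpha$ with
\[
|\theta(t_\alpha)|\le\tfrac12,\qquad L(\theta(t_\alpha))\le L(0)-c_0,
\]
and, for every fixed $T\ge0$,
\[
\sup_{0\le t\le t_\alpha+T}\dist(\theta(t),\cS)\longrightarrow0\qquad\text{as }\alpha\to0 .
\]
\end{thm}

For standard data $s=\tr\Lam$, so the inequality in (a) holds unless $\Lam$ is a multiple of the identity and $R\ge d$.

We use two known facts. First, every trajectory of an analytic gradient flow on a sphere converges to a critical point~\cite{loja}. Second, for a $C^1$ diffeomorphism of a manifold, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set~\cite{lee}. We apply the second fact to the time-one map.

\begin{proof}
We begin with (a) and (b). By~\eqref{eq:square}, near the origin the flow is
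\[
\dot\xi=\nabla G+(Da^*)^\top P\epsilon-\tfrac12\epsilon^\top(\nabla_\xi P)\epsilon,\qquad
\dot\epsilon=-P\epsilon-Da^*\,\dot\xi .
\]
We write it as $\dot\xi=\nabla\Phi(\xi)+\mathcal X$ and $\dot\epsilon=-P_0\epsilon+\mathcal Y$. The remainders are smooth, and
\begin{equation}\label{eq:remainders}
\begin{aligned}
\mathcal X&=O(r^7+r|\epsilon|),&\partial_\xi\mathcal X&=O(r^6+|\epsilon|),&\partial_\epsilon\mathcal X&=O(r),\\
\mathcal Y&=O(r^4+r^2|\epsilon|),&\partial_\xi\mathcal Y&=O(r^3+r|\epsilon|),&\partial_\epsilon\mathcal Y&=O(r^2).
\end{aligned}
\end{equation}
We follow the trajectory while $r\le r_0$, where $r_0$ is a small constant independent of $\theta_0$ and $\alpha$.

\medskip\noindent\textbf{Step 1: the value vector relaxes.}
Let $\xi_0\ne0$ be the $\xi$-part of $\theta_0$. As long as $r\le2\alpha|\xi_0|$, the estimates~\eqref{eq:remainders} give
\[
|\epsilon(t)|\le C\alpha e^{-ct}+C\alpha^4,\qquad|\xi(t)-\alpha\xi_0|\le C\alpha^2+C\alpha^3t .
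\]
So at some time of order $\log(1/\alpha)$ we have $|\epsilon|\le r^3$ and $\xi=\alpha\xi_0+o(\alpha)$. The inequality $|\epsilon|\le r^3$ then persists while $r\le r_0$. Indeed, at equality, $\frac{d}{dt}|\epsilon|\le-cr^3+Cr^4$, whereas $\frac d{dt}r^3=O(r^5)$.

\medskip\noindent\textbf{Step 2: the direction approaches $\cM$.}
In the time $dt'=r^2dt$, the direction $\hat\xi=\xi/r$ and the radius obey
\[
\frac{d\hat\xi}{dt'}=\nabla_{\rm sphere}\Phi(\hat\xi)+O(r),\qquad
\frac{d\log r}{dt'}=4\Phi(\hat\xi)+O(r).
\]
For almost every $\xi_0$ we have $\Phi(\xi_0)>0$. By Lemma~\ref{lem:sphere} and the two facts above, the unperturbed flow on the sphere carries almost every direction to $\cM$.

By~\eqref{eq:transverse}, there is $\gamma\in(0,\Phi_*)$ such that $D^2\Phi[\eta,\eta]\le(4\Phi_*-3\gamma)|\eta|^2$ for all $\eta\perp\cS$ throughout an ambient neighborhood of $\cM$. Let $\cU=\{\hat\xi:\Phi(\hat\xi)\ge\Phi_1\}$, where $\Phi_1<\Phi_*$ is a regular value close to $\Phi_*$. The true direction enters $\cU$ after a bounded interval of $t'$, at which point $r$ is still of order $\alpha$. If $r_0$ is small, it cannot leave $\cU$ while $r\le r_0$, and
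\begin{equation}\label{eq:radial}
\frac{d}{dt}\log r\ge(4\Phi_*-\gamma)r^2 .
\end{equation}
Thus $r$ reaches $r_0$ at a finite time $t_\alpha$. By~\eqref{eq:square}, $L(\theta(t_\alpha))\le L(0)-\frac12\Phi_*r_0^4$.

\medskip\noindent\textbf{Step 3: the transverse part stays small.}
Let $\perp$ denote the component orthogonal to $\cS$. The map $a^*$ commutes with the symmetries that define $\cS$. Hence $a^{*\perp}$ and $(\nabla\Phi)^\perp$ vanish when $\xi^\perp=0$, while $\mathcal X^\perp$ and $\mathcal Y^\perp$ vanish when $\xi^\perp=0$ and $\epsilon^\perp=0$. The mean value theorem and~\eqref{eq:remainders} give, for $\hat\xi\in\cU$,
\begin{gather*}
\langle\xi^\perp,\nabla\Phi(\xi)\rangle\le(4\Phi_*-3\gamma)r^2|\xi^\perp|^2,\\
|\mathcal X^\perp|\le C(r^3|\xi^\perp|+r|\epsilon^\perp|),\qquad
|\mathcal Y^\perp|\le C(r^3|\xi^\perp|+r^2|\epsilon^\perp|).
\end{gather*}
Put $H=|\xi^\perp|^2+W|\epsilon^\perp|^2$ for a constant $W$. Then
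\[
\tfrac12\dot H\le(4\Phi_*-3\gamma+Cr)r^2|\xi^\perp|^2+C(r+Wr^3)|\xi^\perp||\epsilon^\perp|-W(c-Cr^2)|\epsilon^\perp|^2 .
\]
Choose $W$ large and then $r_0$ small. The right side is then at most $(4\Phi_*-2\gamma)r^2H$. Comparing with~\eqref{eq:radial}, we obtain for $t\le t_\alpha$, after the entry into $\cU$,
\[
\sqrt H\le C\alpha\,(r/\alpha)^{1-\gamma'}\le C\alpha^{\gamma'},\qquad\gamma'=\frac{\gamma}{4\Phi_*-\gamma}.
\]
Before that entry, $|\theta|=O(\alpha)$. Since $|a^\perp|\le|\epsilon^\perp|+Cr|\xi^\perp|$, the claim holds up to time $t_\alpha$. The invariance of $\cS$ and Gronwall's inequality extend it to $t_\alpha+T$.

\medskip\noindent\textbf{Case (c).}
By Lemma~\ref{lem:expand}, $L=L(0)-\frac12\theta^\top\mathcal H\theta+O(|\theta|^4)$ for a symmetric matrix $\mathcal H$. Its nonzero blocks are
\[
\begin{pmatrix}-\lam_j/N&\chi\lam_j^2\\ \chi\lam_j^2&0\end{pmatrix}\text{ on }(z_j,Z_j),\qquad
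\begin{pmatrix}-s/N&\chi|\Lam^2|\\ \chi|\Lam^2|&0\end{pmatrix}\text{ on }\Big(v,\frac{\langle U,\Lam^2\rangle}{|\Lam^2|}\Big).
\]
Each block has one positive eigenvalue. For $j=1$ it is the root $\mu>0$ of $\mu^2+\mu/N=\chi^2$. Since $\mu<\chi$, we have $\chi^2=\mu(\mu+1/N)<\mu$. The characteristic polynomials of the other blocks are positive at $\mu$, because
\begin{gather*}
\mu^2+\frac{\mu\lam_j}N\ge\lam_j\chi^2>\chi^2\lam_j^4\qquad(j\ge2),\\
\mu^2+\frac{\mu s}N-\chi^2|\Lam^2|^2=\sum_{j\ge2}\lam_j\Big(\frac\mu N-\chi^2\lam_j^3\Big)>0 .
\end{gather*}
So $\mu$ is the largest eigenvalue of $\mathcal H$, it is simple, and its eigenvector lies in $\cT$.

Now repeat Steps 2 and 3 with $r=|\theta|$, the quadratic form of $\mathcal H$ in place of $\Phi$, no variable $\epsilon$, and no change of time. The remainder in the vector field is $O(r^3)$, and its transverse part is $O(r^2|\theta^\perp|)$. If $\theta_0$ is not orthogonal to the top eigenvector, then after a bounded time $\frac d{dt}\log r\ge\mu-\gamma$ and $\frac d{dt}|\theta^\perp|^2\le2(\mu-2\gamma)|\theta^\perp|^2$, for some small $\gamma>0$. The conclusion follows as before.
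\end{proof}

\section{Analysis of the Flow on the Transposed Subspace}
\label{sec:transposed}

In this section and the next we assume that
\begin{equation}\label{eq:H}
\text{the data are standard},\quad d\ge2,\quad1=\lam_1>\lam_2,\quad\tr\Lam\le\kappa,\quad N\ge N_0(\kappa),
\end{equation}
where $\kappa>1$ is fixed and $N_0(\kappa)$ is sufficiently large. From now on the constants $c,C$ depend only on $\kappa$. In particular, they do not depend on $d$ or $R$.

\subsection{Whitened Form of the Loss Function}

Put $\sx_n=\Lam^{-1/2}x_n$ and $g=\Lam^{-1/2}x_q$. In the calculations we let
\[
w,\ z,\ Z,\ U\quad\text{stand for}\quad\Lam^{1/2}w,\ \Lam^{1/2}z,\ \Lam^{1/2}Z,\ \Lam^{1/2}U\Lam^{1/2}.
\]
This changes only the notation, and it leaves $z_1$ and $Z_1$ unchanged. Now $w\sim N(0,\Lam)$, $\ex e^{|w|^2/4}\le C$ and $y_q=w^\top g$. The prediction is
\[
\hat y=\ba^\top F(\bb),\qquad\ba=z+vw,\qquad\bb=(U+wZ^\top)g,\qquad
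F(\bb)=\frac{\sum_ne^{\bb^\top\sx_n}\sx_n}{\sum_ne^{\bb^\top\sx_n}} .
\]
Let $y_*=w_1g_1$ be the part of the target along the first principal component, and let $\tau=\sum_{j\ge2}\lam_j$. Then
\begin{equation}\label{eq:split}
2L=\tau+\cE-2\cG,\qquad\cE=\ex(\hat y-y_*)^2,\qquad\cG=\ex[\hat y\,(y_q-y_*)].
\end{equation}

For fixed $\bb$, the quantity $\ex\sum_np_n^2$ depends only on $\beta=|\bb|$. We denote it by $\pi(\beta)$, and put
\[
\omega=1-\pi,\qquad\beta_1=\sqrt{\tfrac23\log N},\qquad\bar\sx=\frac1N\sum_n\sx_n .
\]

\begin{lem}\label{lem:softmax}
For large $N$, every fixed $\bb$ and every unit vector $\bu$, the following hold with absolute constants.
\begin{itemize}
\item[(i)] $\ex F(\bb)=\omega(\beta)\bb$. The function $\beta\omega(\beta)$ is nondecreasing and at most $\sqrt{2\log N}$.
\item[(ii)] $\pi\le8e^{\beta^2}/N$, $\pi'\ge0$ and $(\beta\pi)'\le1$. If $\beta\le\beta_1$, then $(\beta\pi)'\le CN^{-1/3}\log N$.
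\item[(iii)] $\var(\bu^\top F)\ge N^{-1}\max(1,\beta^2\omega^2/2)$. If $\beta\ge\beta_1$, then $\var(\bu^\top F)\ge N^{-3/8}$.
\item[(iv)] $F-\bar\sx$ is independent of $\bar\sx$, and
\[
\|\bu^\top(F-\bb-\bar\sx)\|_4\le C\min\big(\beta e^{C\beta^2}N^{-1/2},\ \sqrt{\log N}+\beta\big).
\]
\end{itemize}
\end{lem}

The proof is in Appendix~\ref{sec:appendix}. With $f=\ba^\top\bb$, part (i) gives
\begin{equation}\label{eq:biasvar}
\cE=\ex\big(\omega(\beta)f-y_*\big)^2+\ex\var(\hat y\mid w,g).
\end{equation}

\subsection{Critical Points}

On $\cT$ the prediction does not involve $g_j$ for $j\ge2$. So $\cG=0$, and $\cE$ is a function of the two numbers $z_1,Z_1$. For the rest of this section we call them $z,Z$. We take $Z>0$ and put
\[
u=zZ,\qquad X=\frac{\sqrt{\log N}}{Z},\qquad\text{so that}\quad f=uy_*,\quad\beta=Z|w||g_1|.
\]
Define $h$ by $\be_1^\top F(\bb)=\be_1^\top\bar\sx+Z(y_*+h)$. The residual $\Delta=\hat y-y_*$ splits into independent parts:
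\begin{equation}\label{eq:rho}
\Delta=z\,\be_1^\top\bar\sx+\rho,\qquad\rho=(u-1)y_*+uh,\qquad\cE=\frac{z^2}N+\ex\rho^2 .
\end{equation}
By Lemma~\ref{lem:softmax}, $\ex[h\mid w,g]=-\pi(\beta)y_*$ and
\begin{equation}\label{eq:h}
\ex[h^4\mid w,g]^{1/4}\le C\min\big(|w||g_1|e^{C\beta^2}N^{-1/2},\ X+|w||g_1|\big).
\end{equation}

We also have two exact identities:
\begin{equation}\label{eq:identities}
z\,\partial_z\cE=2\ex[\Delta\hat y],\qquad
Z\,\partial_Z\cE-z\,\partial_z\cE=\ex[(g_1^2-3)\Delta^2].
\end{equation}
The first is immediate. For the second, view $\Delta$ as a function of $g_1$. Then $\cE(z/t,tZ)=t^{-2}\ex\Delta(tg_1)^2$. Differentiate at $t=1$, putting the derivative on the Gaussian density of $tg_1$.

The next lemma says that large scores are expensive.

\begin{lem}\label{lem:saturation}
For all $z$ and all $Z>0$, we have $\cE\ge ce^{-CX}$. If $\cE$ is below a sufficiently small constant, then $0<u\le3$.
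\end{lem}

\begin{proof}
Parts (i) and (ii) of Lemma~\ref{lem:softmax} give
\[
c\min\Big(1,\frac X{|w||g_1|}\Big)\le\omega(\beta)\le\frac{\sqrt2\,X}{|w||g_1|}.
\]
Consider the events
\[
\Omega_1=\{|w_1|\ge1,\ |g_1|\ge1,\ |w||g_1|\le C_1\},\qquad
\Omega_2=\{\min(w_1^2,g_1^2)\ge C_2\max(1,X)\}.
\]
Choose $C_1$ so that $\pr(\Omega_1)\ge c$. Then choose $C_2\ge1$, independently of $X$, so that $\sup_{\Omega_2}\omega\le\frac12\inf_{\Omega_1}\omega$. We have $\pr(\Omega_2)\ge ce^{-CX}$. Either $u\omega\ge4/3$ throughout $\Omega_1$, or $u\omega\le2/3$ throughout $\Omega_2$. Since $\cE\ge\ex[y_*^2(u\omega-1)^2]$ by~\eqref{eq:biasvar}, the first claim follows.

If $\cE$ is small, then $X$ is large, so $\omega\ge1/2$ on $\Omega_1$. Then $u>3$ would give $\cE\ge\pr(\Omega_1)/4$, and $u\le0$ would give $\cE\ge1$.
\end{proof}

\begin{pro}\label{pro:critical}
There is $\epsilon_0>0$, depending only on $\kappa$, such that every critical point of $\cE(z,Z)$ with $Z>0$ and $\cE<1$ satisfies:
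\begin{itemize}
\item[(a)] $Z>N^{-1/10}$;
\item[(b)] if $\cE\le\epsilon_0$, then $\cE\le CN^{-4/5}$.
\end{itemize}
\end{pro}

\begin{proof}
By~\eqref{eq:rho} and~\eqref{eq:identities}, a critical point satisfies
\begin{equation}\label{eq:crit}
\ex\hat y^2=\ex[\hat yy_*],\qquad\ex[\rho y_*]=-\cE,\qquad\ex[(g_1^2-3)\rho^2]=\frac{2z^2}N .
\end{equation}
Also $u>0$, because $\cE<1$.

\medskip\noindent\textbf{(a)} Suppose $Z\le N^{-1/10}$. On $\{\beta\le1\}$ use the first bound in~\eqref{eq:h}. On $\{\beta>1\}$ the second bound is at most $C\sqrt{\log N}\,|w||g_1|$, and this event has probability at most $C\exp(-cN^{1/10})$. We get $\|h\|_4\le CN^{-1/2}$, and in the same way $\|\pi(\beta)\|_2\le C/N$. The first equation of~\eqref{eq:crit} reads
\[
\frac{z^2}N+u^2\,\ex(y_*+h)^2=u\,\ex[y_*(y_*+h)].
\]
It gives $u\le2$ and $u/2\le z^2/N+2u^2$. Since $\ex[(g_1^2-3)y_*^2]=0$, the third equation gives
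\[
\frac{2z^2}N=-2u(u-1)\ex[(g_1^2-3)\pi y_*^2]+u^2\ex[(g_1^2-3)h^2]\le\frac{Cu}N .
\]
Thus $z^2\le Cu$, and hence $u\ge1/5$. But $u^2=z^2Z^2\le CuZ^2$ gives $u\le CN^{-1/5}$, a contradiction.

\medskip\noindent\textbf{(b)} By Lemma~\ref{lem:saturation}, $u\le3$, and $X$ is as large as we wish if $\epsilon_0$ is small. Let $\mathcal A=\{|g_1|\le24\}$ and $D=\|h\one_{\mathcal A}\|_2$. The third equation of~\eqref{eq:crit} gives $\ex[g_1^2\rho^2]\le3\cE$, so
\[
\|\rho\one_{\mathcal A^c}\|_2\le\sqrt\cE/12 .
\]
Split the second equation over $\mathcal A$ and $\mathcal A^c$. As $\ex[y_*^2\one_{\mathcal A}]\ge1/2$, we obtain
\[
\tfrac12|u-1|\le\cE+\sqrt\cE/12+3D .
\]
Together with $\|\rho\one_{\mathcal A}\|_2\le|u-1|+3D$, this yields
\[
\sqrt\cE\le\frac z{\sqrt N}+\frac{\sqrt\cE}4+2\cE+9D .
\]
For small $\epsilon_0$ it follows that $\cE\le C(z^2/N+D^2)$. By (a), $z^2/N\le9N^{-4/5}$.

To bound $D$, use the first bound in~\eqref{eq:h} where $|w|\le c_1X$, and the second elsewhere. If $c_1$ is small enough, then
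\[
D^2\le CN^{-4/5}+C\,\ex\big[|w|^2\one_{\{|w|>c_1X\}}\big]\le CN^{-4/5}+Ce^{-cX^2}.
\]
Hence $\cE\le CN^{-4/5}+Ce^{-cX^2}$. Because $\cE\ge ce^{-CX}$ and $X$ is large, the last term is at most $\cE/2$.
\end{proof}

\subsection{Learning the First Principal Component}

\begin{thm}\label{thm:descent}
Assume~\eqref{eq:H}. Consider the factored model with any $R$, or the merged model with $\lam_2^3\le1/N$. Let $t_\alpha$ be as in Theorem~\ref{thm:select}. There is a finite $T$ such that, for generic small initialization, at time $t_\alpha+T$,
\[
\cE\le N^{-3/4}\qquad\text{and}\qquad2L\le\tau+N^{-3/4}.
\]
Up to this time, the distance of the trajectory from $\cT$ tends to zero with $\alpha$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:select} applies with $\cS=\cT$ and gives the last claim. Let $\mathcal K$ be the compact set of points of $\cT$ with $|\theta|\le\frac12$, $L\le L(0)-c_0$ and, in the factored model, $KK^\top=QQ^\top$. By~\eqref{eq:conserved}, every limit point of $\theta(t_\alpha)$ lies in $\mathcal K$.

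It suffices to show that each orbit starting in $\mathcal K$ reaches $\cE<\frac12N^{-3/4}$. Indeed, $\cE$ is nonincreasing along orbits in $\cT$, so compactness then gives a common time $T$. Continuous dependence on the initial point does the rest.

On such an orbit $\cE<1$, so $u>0$. By symmetry we may assume $z,Z>0$, and initially $Z<1$. In the factored model $k=Q\be_1$ and $Z=|k|^2$. The flow is therefore
\[
\dot z=-\tfrac12\partial_z\cE,\qquad\dot Z=-\tfrac12\psi(Z)\,\partial_Z\cE,
\]
where $\psi(Z)=2Z$ in the factored model and $\psi=1$ in the merged one.

Splitting~\eqref{eq:h} at $|w||g_1|=c_1X$, with $c_1$ small, shows that $\|h\|_4\to0$ as $N\to\infty$. The convergence is uniform over bounded $Z$ and over all $\Lam$ allowed by~\eqref{eq:H}. We have $\partial_z\cE=2\ex[\Delta\,\be_1^\top F]$, and $\partial_Z\cE$ is given by~\eqref{eq:identities}. Hence $\cE\to(zZ-1)^2$ in $C^1$ on compact subsets of $\{Z>0\}$, with the same uniformity. We use this to show that the orbit reaches $\cE<\epsilon_0$.

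\medskip\noindent\textbf{Case 1: the orbit never meets $Z=1$.}
Since $z^2\le N$ by~\eqref{eq:rho}, the orbit is bounded. It accumulates at a critical point with $\cE<1$, and $N^{-1/10}<Z\le1$ there by Proposition~\ref{pro:critical}(a). The function $\cE$ is convex in $z$. So the value at that point is at most $\cE(1/Z,Z)\le N^{-4/5}+\|h\|_2^2<\epsilon_0$.

\medskip\noindent\textbf{Case 2: the orbit meets $Z=1$.}
At that moment $z\|y_*+h\|_2\le2$, so $0<z\le3$. The limiting flow is
\[
\dot z=Z(1-u),\qquad\dot Z=\psi z(1-u),\qquad\dot u=(Z^2+\psi z^2)(1-u).
\]
Start it from $Z=1$ and $z\in[0,3]$. If $u\le1$, both variables are nondecreasing and $z\le1\le Z$. If $u>1$, both decrease and $\frac13\le Z\le1\le z$. In either case $Z^2+\psi z^2\ge1$, so $|1-u|\le2e^{-t}$, and the solution stays in a fixed compact subset of $\{Z>0\}$. For large $N$, the true orbit follows it long enough to reach $\cE<\epsilon_0$.

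\medskip
For small $\epsilon_0$, the set $\{Z>0,\ \cE\le\epsilon_0\}$ is compact, by~\eqref{eq:rho} and Lemma~\ref{lem:saturation}. The orbit remains in it and accumulates at a critical point. By Proposition~\ref{pro:critical}(b), the value there is at most $CN^{-4/5}<\frac12N^{-3/4}$.
\end{proof}

\section{Permanence of the Transposed Circuit}
\label{sec:trap}

We return to the full parameter space, still under~\eqref{eq:H} and in whitened notation. Thus $z$ and $Z$ are vectors again. The trapping region will be
\[
\cR=\{\cE\le N^{-3/5},\ z_1Z_1\ge\tfrac12\}.
\]
Its definition places no bound on the weights. Such bounds will be deduced from the size of $\cE$.

\subsection{The Barrier between the Two Circuits}

\begin{lem}\label{lem:barrier}
If $\cE\le N^{-3/5}$, then
\begin{gather}
\big|\Lam^{1/2}(vU+zZ^\top-\be_1\be_1^\top)\big|+|v||Z|\le CN^{-3/10},\label{eq:b1}\\
|z||U|\le CN^{1/5},\qquad|Z|^2\le C\log N.\label{eq:b2}
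\end{gather}
Consequently, on $\cR$,
\begin{equation}\label{eq:b3}
|v||U|+|z_1Z_1-1|\le CN^{-1/10}.
\end{equation}
\end{lem}

\begin{proof}
Let $\Omega=\{\beta\le\beta_1\}$. By~\eqref{eq:biasvar} and Lemma~\ref{lem:softmax}(iii),
\begin{equation}\label{eq:a}
\ex|\ba|^2\le N^{2/5},\qquad\ex[|\ba|^2\beta^2\one_\Omega]\le8N^{2/5},\qquad
\ex[|\ba|^2\one_{\Omega^c}]\le N^{-9/40}.
\end{equation}
Since $|\omega f|\le|\ba|\sqrt{2\log N}$, we get $\ex[y_*^2\one_{\Omega^c}]\le2\cE+4N^{-9/40}\log N$. The law of $y_*$ is fixed and has no atom at zero. So $\pr(\Omega^c)\to0$ as $N\to\infty$, uniformly in the weights and in $\Lam$.

A polynomial $\mathsf p$ of degree at most six in any number of Gaussian variables satisfies $\|\mathsf p\|_2\le C\|\mathsf p\|_1$ with an absolute constant~\cite[Ch.~5]{janson}. By the Cauchy--Schwarz inequality, $\ex\mathsf p\le2\ex[\mathsf p\one_\Omega]$ whenever $\mathsf p\ge0$. We apply this to three polynomials in $(w,g)$.

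First take $(f-y_*)^2$. On $\Omega$ we have $\pi\le8N^{-1/3}$ and $f-y_*=(\omega f-y_*+\pi y_*)/\omega$. Hence $\ex(f-y_*)^2\le C(\cE+N^{-2/3})\le CN^{-3/5}$. On the other hand,
\[
f-y_*=(U^\top z+v\tr(\Lam)Z)^\top g+w^\top(vU+zZ^\top-\be_1\be_1^\top)g+v(|w|^2-\tr\Lam)Z^\top g .
\]
The three terms are orthogonal in $L^2$, and $\var|w|^2\ge2$. This proves~\eqref{eq:b1}.

Next take $\beta^2$. This gives $|U|^2+\tr(\Lam)|Z|^2=\ex\beta^2\le2\beta_1^2$, which bounds $|Z|$.

Finally take $|\ba|^2\beta^2=|\ba\bb^\top|^2$, whose mean is then at most $16N^{2/5}$. We have
\[
\ex[\ba\bb^\top\mid g]=z(Ug)^\top+v(Z^\top g)\Lam .
\]
Jensen's inequality gives $|z||U|\le4N^{1/5}+|\Lam||v||Z|$, which completes~\eqref{eq:b2}.

On $\cR$ we have $|z||Z|\ge\frac12$, and therefore
\[
|v||U|\le2\,(|v||Z|)\,(|z||U|)\le CN^{-1/10}.
\]
The $(1,1)$ entry in~\eqref{eq:b1} now bounds $|z_1Z_1-1|$.
\end{proof}

\begin{rem}
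The last display is the barrier. To pass from one circuit to the other, the head must use $vU$ and $zZ^\top$ at the same time. This creates the cross terms $vZ$ and $zU$, which cannot both be small. The first costs bias and the second costs variance.
\end{rem}

The next lemma shows that the remaining components cannot pay for the crossing.

\begin{lem}\label{lem:gain}
There is $\delta\in(0,1]$, depending only on $\kappa$, such that $\sum_{j\ge2}\lam_j^2\le\delta^2/N$ implies $|\cG|\le\frac14N^{-3/5}$ on $\cR$.
\end{lem}

\begin{proof}
Let $\Lam'=\diag(0,\lam_2,\dots,\lam_d)$, so that $|\Lam'|\le\delta N^{-1/2}$. Let $Z'$ be $Z$ with its first coordinate set to zero. Since $\ex[\hat y\mid w,g]=f-\pi f$,
\[
\cG=v\sum_{j\ge2}\lam_jU_{jj}+\sum_{j\ge2}\lam_jz_jZ_j-\sum_{j\ge2}\ex[w_jg_j\,\pi f].
\]
By~\eqref{eq:b3}, the first term is at most $C\delta N^{-3/5}$ in absolute value.

For the second term, read off the first row and the first column in~\eqref{eq:b1}. Using~\eqref{eq:b3} and $\sqrt{\lam_2}\le N^{-1/4}$, we get
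\[
|z_1||Z'|\le CN^{-1/10},\qquad|Z_1|\,|(\Lam')^{1/2}z|\le CN^{-3/10}.
\]
As $z_1Z_1\ge\frac12$, the second term is at most $\sqrt{\lam_2}\,|(\Lam')^{1/2}z|\,|Z'|\le CN^{-13/20}$ in absolute value.

Gaussian integration by parts in $w$ turns the last sum into $\ex[(\Lam'g)^\top\nabla_w(\pi f)]$. Here
\[
\nabla_w(\pi f)=v\pi\bb+(Z^\top g)\Big(\pi\ba+\pi'f\frac\bb\beta\Big),\qquad
|\nabla_w(\pi f)|\le|v|\beta+|Z^\top g|\,|\ba|\,(\beta\pi)' .
\]
Since $\ex[|\Lam'g|^2(Z^\top g)^2]\le3|\Lam'|^2|Z|^2$, the sum is bounded in absolute value by
\[
|\Lam'|\Big(|v|\,\|\beta\|_2+\sqrt3\,|Z|\,\big\||\ba|(\beta\pi)'\big\|_2\Big).
\]
Lemma~\ref{lem:barrier} gives $|v|\|\beta\|_2\le|v||U|+\sqrt\kappa\,|v||Z|\le CN^{-1/10}$. Splitting over $\Omega$ and $\Omega^c$, Lemma~\ref{lem:softmax}(ii) and~\eqref{eq:a} give
\[
\big\||\ba|(\beta\pi)'\big\|_2\le CN^{-2/15}\log N+N^{-9/80}.
\]
After multiplication by $|Z|\le C\sqrt{\log N}$, this is still $O(N^{-1/10})$.

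Altogether $|\cG|\le C\delta N^{-3/5}+CN^{-13/20}$, with $C$ independent of $\delta$. Choose $\delta$ small and $N_0$ large.
\end{proof}

\subsection{Behavior for All Times}

\begin{thm}\label{thm:trap}
Assume~\eqref{eq:H}, let $\delta$ be as in Lemma~\ref{lem:gain}, and suppose that one of the following holds.
\begin{itemize}
\item[(a)] $\sum_{j\ge2}\lam_j^2\le\delta^2/N$, and the model is merged, or factored with any $R$.
\item[(b)] $\lam_2\le1-N^{-1/10}$, and the model is factored with $R=1$.
\end{itemize}
Let $T$ be as in Theorem~\ref{thm:descent}. For generic small initialization, the trajectory lies in $\cR$ for all $t\ge t_\alpha+T$. At all these times it satisfies~\eqref{eq:b3}, and
\[
\ex(\hat y-y_*)^2\le N^{-3/5},\qquad2L\ge\sum_{j\ge2}\lam_j-N^{-3/5}.
\]
\end{thm}

\begin{proof}
In case (a), $\lam_2^3\le1/N$, so Theorem~\ref{thm:descent} applies to both models. At time $t_\alpha+T$ we have $\cE\le N^{-3/4}$, and $vU\to0$ as $\alpha\to0$. By~\eqref{eq:b1}, the trajectory is then in $\cR$. From that time on, $2L-\tau\le N^{-3/4}$.

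By~\eqref{eq:b3}, $z_1Z_1\ge3/4$ throughout $\cR$. So the trajectory can leave $\cR$ only through a point where $\cE=N^{-3/5}$.

In case (a),~\eqref{eq:split} and Lemma~\ref{lem:gain} show that, while it is in $\cR$,
\[
\cE=2L-\tau+2\cG\le N^{-3/4}+\tfrac12N^{-3/5}<N^{-3/5}.
\]
Thus it never leaves, and $2L\ge\tau-2|\cG|\ge\tau-N^{-3/5}$.

In case (b), $\hat y$ depends on $g$ only through $q^\top g$ for some unit vector $q$. Put $\tilde y=(q^\top w)(q^\top g)$. Then
\[
2L-\tau=\ex(\hat y-\tilde y)^2+1-q^\top\Lam q\ge\ex(\hat y-\tilde y)^2+(1-\lam_2)(1-q_1^2)\ge0 .
\]
Also $\ex(\tilde y-y_*)^2\le|qq^\top-\be_1\be_1^\top|^2=2(1-q_1^2)$. Hence
\[
\cE\le\frac{4(2L-\tau)}{1-\lam_2}\le4N^{-13/20}<N^{-3/5},
\]
and again the trajectory never leaves $\cR$.
\end{proof}

\begin{cor}\label{cor:gap}
There are absolute constants $c,C,\delta,N_0>0$ with the following property. Let $N\ge N_0$ and $2\le d\le N$, and take standard data with
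\[
\Lam=\diag(1,\lam,\dots,\lam),\qquad\lam=\frac\delta{\sqrt{(d-1)N}} .
\]
Let the model be merged, or factored with $R\ge d$. Then, for generic small initialization,
\[
\inf_{t\ge0}L(\theta(t))\ge c\sqrt{\frac dN},\qquad\text{whereas}\qquad\inf_\theta L(\theta)\le C\,\frac dN .
\]
\end{cor}

\begin{proof}
Here $\tau=\delta\sqrt{(d-1)/N}\le1$, so Theorem~\ref{thm:trap}(a) applies with $\kappa=2$. For large $N$ we have $N^{-3/5}\le\tau/2$. Since $L$ is nonincreasing, the first bound follows.

For the second, take the direct circuit $z=Z=0$, $U=I/v$, in whitened notation. Then $\bb=g/v$ and $\hat y-y_q=v\,w^\top(F(\bb)-\bb)$. Lemma~\ref{lem:softmax}(iv) gives
\[
2L\le\frac{Cv^2\tr\Lam}N\,\ex e^{C|g|^2/v^2}.
\]
With $v^2=4Cd$, the expectation equals $(1-\frac1{2d})^{-d/2}\le\sqrt2$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

In one-dimensional linear attention, the duality between keys and values produces two equally good circuits. For a softmax head with separate keys and queries and small initialization, the tie is broken, and on standard anisotropic data it is broken against the direct circuit. Setting $z=Z=0$ therefore changes the course of training. Under the spectral condition of Theorem~\ref{thm:trap}(a), the flow never corrects its choice. Corollary~\ref{cor:gap} shows that the resulting gap to the optimum can remain of constant size when $d$ is a small fixed fraction of $N$. Theorem~\ref{thm:select}(b) shows that scaling the labels down restores the direct circuit in the first phase.

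Several questions remain open. We do not prove permanence for general covariances when $R\ge2$, nor convergence to the optimum after the direct circuit is selected. The selection rule leaves out the range $\lam_1\le s\le\min(m,R)\lam_1$, which contains standard isotropic data with $R\ge d$. We have not quantified how small $\alpha$ must be in terms of $N$ and $\Lam$. Finally, with several heads the sample means can cancel between heads, so the selection may be different.

\appendix
\section{Calculations for the Softmax Average}
\label{sec:appendix}

We prove Lemma~\ref{lem:softmax}. The case $\bb=0$ follows by continuity, so let $\bb\ne0$. Put $\zeta_n=\bb^\top\sx_n/\beta$. These are independent standard normal variables, and $p_n\propto e^{\beta\zeta_n}$. Define
\[
S=\sum_np_n\zeta_n,\qquad W_n=e^{\beta\zeta_n-\beta^2/2},\qquad\bar W=\frac1N\sum_nW_n .
\]

\subsection*{Derivation of (i)}

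Gaussian integration by parts gives $\ex[p_n\sx_n]=\bb\,\ex[p_n(1-p_n)]$. Summing over $n$ gives $\ex F=\omega\bb$, and so $\beta\omega=\ex S$. The derivative $\partial_\beta S$ is the variance of $\zeta$ under the weights $p$, so it is nonnegative. Also $\ex S\le\ex\max_n\zeta_n\le\sqrt{2\log N}$.

\subsection*{Derivation of (ii)}

Chebyshev's inequality gives $\pr(\bar W<\frac12)\le4e^{\beta^2}/N$. Outside this event, $\sum p_n^2\le4N^{-2}\sum W_n^2$, and the right side has mean $4e^{\beta^2}/N$. This bounds $\pi$. Next,
\[
\partial_\beta\sum_np_n^2=2\sum_np_n^2(\zeta_n-S).
\]
The last sum is the covariance of $p_n$ and $\zeta_n$ under the weights $p$. It is nonnegative, because $p_n$ increases with $\zeta_n$. It is also at most $2\max_n|\zeta_n|\sum p_n^2$. Splitting at $\max_n|\zeta_n|=3\sqrt{\log N}$ and using $\pi\ge1/N$, we get $0\le\pi'\le C\sqrt{\log N}\,\pi$. This gives the bound for $\beta\le\beta_1$. Finally, $(\beta\pi)'=1-(\beta\omega)'\le1$ by (i).

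\subsection*{Derivation of (iii)}

Decompose $\bu$ into its parts along and orthogonal to $\bb$. The components of the $\sx_n$ orthogonal to $\bb$ are independent of the $\zeta_n$. Hence
\[
\var(\bu^\top F)=|\bu_\parallel|^2\var S+|\bu_\perp|^2\pi,
\]
and it suffices to bound $\pi$ and $\var S$ from below.

We have $\pi\ge1/N$, and the Cauchy--Schwarz inequality gives $(\ex S)^2\le N\pi$. With $\bar\zeta$ the sample mean, $S-\bar\zeta$ is independent of $\bar\zeta$, so $\var S\ge1/N$. Integration by parts gives
\[
\operatorname{Cov}\Big(S,\sum_n\zeta_n^2\Big)=\ex[\zeta\cdot\nabla_\zeta S]=\ex[S+\beta\,\partial_\beta S]\ge\beta\omega .
\]
Since $\var\sum\zeta_n^2=2N$, we get $\var S\ge\beta^2\omega^2/(2N)$.

Now let $\beta\ge\beta_1$, and let $J$ be the index of the largest $\zeta_n$. The weight $p_J$ is nondecreasing in $\beta$. With probability at least $3/4$ we have $\sum e^{\beta_1\zeta_n}\le4N^{4/3}$, and $\zeta_J/\sqrt{2\log N}\to1$ in probability. Because $2/\sqrt3-4/3>-0.18$, for large $N$,
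\begin{equation}\label{eq:top}
\pr\big(p_J\ge N^{-0.18},\ \zeta_J\le2\sqrt{\log N}\big)\ge\tfrac12 .
\end{equation}
Thus $\pi\ge\frac12N^{-0.36}\ge N^{-3/8}$.

For $\var S$, condition on $J$, on the other $\zeta_n$, and on whether $p_J\ge N^{-0.18}$. When this inequality holds, $\zeta_J$ is a standard normal variable conditioned to exceed a known threshold $t\le\zeta_J$. Its density is at most $C(1+t_+)$, so its variance is at least $c(1+t_+)^{-2}$. On this range,
\[
\frac{\partial S}{\partial\zeta_J}=p_J\big(1+\beta(\zeta_J-S)\big)\ge N^{-0.18}.
\]
So the conditional variance of $S$ is at least $cN^{-0.36}(1+t_+)^{-2}$. Averaging and using~\eqref{eq:top}, we get $\var S\ge cN^{-0.36}/\log N\ge N^{-3/8}$.

\subsection*{Derivation of (iv)}

The vector $F-\bar\sx$ is a function of the centered samples $\sx_n-\bar\sx$, which are independent of $\bar\sx$. The second bound follows from $|\bu^\top(F-\bar\sx)|\le2\max_n|\bu^\top\sx_n|$. For the first, write
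\[
F-\bb-\bar\sx=\frac1{\bar W}\Big[\frac1N\sum_n\big((W_n-1)\sx_n-W_n\bb\big)-(\bar W-1)\bar\sx\Big].
\]
We have $\|W_n-1\|_{16}\le C\beta e^{C\beta^2}$. The summands are independent and centered, and their components along $\bu$ have $L^8$ norm at most $C\beta e^{C\beta^2}$. By the Marcinkiewicz--Zygmund inequality, the component of their average has $L^8$ norm at most $C\beta e^{C\beta^2}N^{-1/2}$. The same bound holds for $(\bar W-1)\bu^\top\bar\sx$, since $\|\bu^\top\bar\sx\|_{16}\le CN^{-1/2}$. Jensen's inequality gives $\|\bar W^{-1}\|_8\le\|W_1^{-1}\|_8\le e^{C\beta^2}$. H\"older's inequality completes the proof. \qed

\end{document}
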